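\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\newcommand{\lr}[1]{\left(#1\right)}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\yd}{y^\delta}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\newtheorem*{fact}{Fact}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{de}{Definition}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{xmpl}{Example}

\title[Ill-posedness in nonlinear Wiener filtering]{The degree of
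ill-posedness of multiplication operators in nonlinear Wiener filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We determine how accurately a stationary signal with independent entries
can be recovered from its convolution with a known kernel, observed in
Gaussian white noise of level~$\delta$. The operator is non-compact, and
its multiplier function~$b$ may have an arbitrary set of zeros. Suppose
that the squared Hellinger distance between the law of an entry and its
translate by~$h$ is of order~$\abs h^\beta$. Then the smallest mean
squared error among all, linear or nonlinear, methods is of the exact order
\[
\inf_{\alpha>0}\Big\{\mu(b\le\alpha)^{2/\beta}
+\delta^2\int_{\{b>\alpha\}}b^{-2}\,d\mu\Big\},
\]
uniformly in~$b$, in~$\delta$ and in the dimension. Hence the degree of
ill-posedness depends on the rearrangement of~$b$ only. For $\beta<2$ the
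optimal rate is in general faster than that of the Wiener filter. For
signals with finite Fisher information we find the sharp constant. If the
law has an atom, then every multiplier with integrable logarithm admits
almost the well-posed rate. The method also gives the minimax rate for
linear regression with non-regular errors, for all balanced designs of any
dimension.
\end{abstract}
\maketitle

\section{Introduction, background}
\label{sec:intro}

We consider the reconstruction of a signal $x=(x_j)_{j\in\Z^d}$ from data
\begin{equation}\label{eq:model}
\yd=Ax+\delta\xi ,
\end{equation}
where $A$ is a convolution operator, $\xi$ is Gaussian white noise, and
$\delta>0$. The Fourier transform turns~$A$ into multiplication by a
function $b\ge0$ on the torus~$\T^d$, which carries the normalized Lebesgue
measure~$\mu$. The operator is non-compact, and the equation is ill-posed
when $b$ has essential zeros.

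Math\'e, Nair and Hofmann~\cite{MNH} proposed that the difficulty of an
equation with a multiplication operator should not depend on where these
zeros lie, and that it should be read off from a rearrangement of~$b$.
They introduced the \emph{statistical effective
ill-posedness}~$D(\alpha)$, and they bounded the squared error of linear
regularization schemes by a multiple of
\begin{equation}\label{eq:mnh}
\varphi^2(\alpha)+\delta^2D^2(\alpha),
\end{equation}
under a source condition with index function~$\varphi$,
see~\cite[Prop.~4]{MNH}. Related ways to measure and compare the
ill-posedness of non-compact operators are developed in~\cite{KH,MH,WH}.

This leaves open whether the rearrangement describes the problem itself, or
only the methods under consideration. These methods act pointwise in the
spectral variable, as does the source condition, so neither can see the
location of a zero. Moreover, the noise in~\cite{MNH} has finite variance
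at each spectral point, which is not the case for the Fourier transform
of~$\xi$.

We answer the question for Wiener's problem~\cite{Wiener} of
reconstructing a stationary signal, cf.~\cite[\S~4.1.2]{MNH}. The entries
of~$x$ are independent with a common law~$\nu$, and the error is measured
per entry. Unless $\nu$ is Gaussian, the best filter is in general
nonlinear and couples all frequencies. A rearrangement of~$b$ is then no
symmetry of the problem. Nevertheless, we prove that the smallest error
$e(b,\delta)$ obeys
\begin{equation}\label{eq:main-intro}
e^2(b,\delta)\asymp\inf_{\alpha>0}\set{\varphi^2(\alpha)+\delta^2D^2(\alpha)},
\qquad \varphi(\alpha)=\mu(b\le\alpha)^{1/\beta},
\end{equation}
for \emph{every} bounded measurable multiplier, with constants that depend
on~$\nu$ only. Here $\beta\in(0,2]$ is the order of singularity of~$\nu$.
It equals~$2$ for finite Fisher information, and~$1$ for the uniform
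distribution. Thus the functional~\eqref{eq:mnh} is sharp among all
methods, and the singularity of the signal law takes the role of the
source condition. Linear filters attain only the value
of~\eqref{eq:main-intro} for $\beta=2$.

The closest earlier results known to us are the following. Minimax rates
for compact operators under source conditions are given in~\cite{DM}.
Deconvolution with zeros or near-zeros of a prescribed structure is studied
in~\cite{BG,HM,JR}, for deterministic smoothness classes. For signals with
independent entries, formulas for the optimal error in terms of the
spectrum have been derived for matrices with \emph{random} singular
vectors, by the replica method in~\cite{TCVS} and rigorously, under a
high-temperature condition, in~\cite{LFSW}. A convolution has no such
randomness.

The exponent $1/\beta$ is familiar from the estimation of a location
parameter~\cite[Chapts.~V, VI]{IH}. If $b$ has a single zero of finite
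order at the origin, then our problem is a Bayesian relative of
nonparametric regression with irregular errors, where local polynomial fits
yield faster than Gaussian rates~\cite{JMR}. For a general zero set there
is no such local structure. The general testing theory of~\cite{BBS,Birge}
needs none, but it controls the Hellinger loss. This is a truncated
$\beta$th moment of the error, and it does not give the mean square
in~\eqref{eq:main-intro}. We instead reveal the data in random order and
follow a fractional power of the posterior covariance matrix. The main
point is that its trace decreases at least as much as the same power of
any one of its diagonal entries.

Section~\ref{sec:aux} fixes the setting and collects auxiliary results.
In Section~\ref{sec:error} we prove~\eqref{eq:main-intro}, as
Theorem~\ref{thm:main}. There we also treat the two ends of the scale:
Theorem~\ref{thm:regular} gives the sharp constant for finite Fisher
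information, and Theorem~\ref{thm:atom} concerns laws with an atom.
Section~\ref{sec:examples} contains explicit rates and an application to
regression.

\section{Notation and auxiliary results}
\label{sec:aux}

We first describe the multiplier and the signal. Then we quantify the gain
from one observation, and we provide two lemmas on matrices. The letters
$c,C$ denote positive constants which depend only on~$\nu$ and, where it
occurs, on an exponent~$a$. They may change from line to line. The
Euclidean norm is~$\norm\cdot$.

\subsection{The multiplier and the error criterion}

Throughout, $b\in L^\infty(\T^d)$ is non-negative and even. It may vanish
on a set of positive measure. For a real even function
$\phi\in L^2(\T^d)$ with Fourier coefficients~$\phi_j$ we let
$(K_\phi z)_j:=\sum_i\phi_{j-i}z_i$. This series converges in mean square
for every centered stationary sequence~$z$ with bounded spectral density.
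In~\eqref{eq:model} we have $A=K_b$.

\begin{ass}\label{ass:signal}
The entries $x_j$ are independent with law~$\nu$, which has mean zero and
variance one. The $\xi_j$ are independent standard normal variables,
independent of~$x$.
\end{ass}

This assumption is in force from now on. A real kernel with a complex
multiplier is covered by passing to the modulus, because a unimodular
filter preserves the law of~$\xi$.

\begin{de}[optimal error]
We let
\[
e^2(b,\delta):=\E\abs{x_0-\E[x_0\mid\yd]}^2 .
\]
\end{de}

By stationarity this is the smallest mean squared error at any site. It
will be compared with the functions
\[
t(\alpha):=\mu(b\le\alpha),\qquad
D^2(\alpha):=\int_{\{b>\alpha\}}\frac{d\mu}{b^2},\qquad\alpha>0 .
\]
Here $D$ is the effective ill-posedness of~\cite[Def.~6]{MNH}. Both
functions are determined by the increasing rearrangement $b^\ast$ of~$b$.

\begin{xmpl}[spectral cut-off]\label{xmpl:cutoff}
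Let $\chi$ be the indicator function of $\{b\le\alpha\}$. Applying the
filter $(1-\chi)/b$ to the data gives
\begin{equation}\label{eq:cutoff}
x^\delta_\alpha=x-K_\chi x+N ,
\end{equation}
where $N$ is centered, stationary and independent of~$x$, with
$\E N_0^2=\delta^2D^2(\alpha)$. The squared error is
$t(\alpha)+\delta^2D^2(\alpha)$. Its minimum over~$\alpha$ is
$\int\min\{1,\delta^2/b^2\}\,d\mu$. Up to a factor two this is the squared
error $\int\delta^2/(b^2+\delta^2)\,d\mu$ of the Wiener filter, which is
the best linear method.
\end{xmpl}

\subsection{Singularity of the signal}

For probability measures on~$\R$ we let
$H^2(\pi,\pi'):=\int(\sqrt{d\pi}-\sqrt{d\pi'})^2$. The Hellinger
distance~$H$ is a metric, and it does not increase when both measures are
convolved with a third one. Its square is jointly convex and is bounded by
the $\chi^2$-divergence. The characteristic functions satisfy
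$\abs{\hat\pi-\hat\pi'}\le2H(\pi,\pi')$. We write $\pi_h$ for the translate
of~$\pi$ by~$h$, and $H(h):=H(\nu,\nu_h)$.

\begin{de}[order of singularity]\label{de:order}
The law $\nu$ has order $\beta\in(0,2]$ if it has a density and
\[
c\min\{\abs h,1\}^\beta\le H^2(h)\le C\abs h^\beta,\qquad h\in\R .
\]
\end{de}

It suffices to check this for small~$h$. By convexity, if random variables
$U,U'$ on a common probability space have laws $\pi,\pi'$, then
\begin{equation}\label{eq:coupling}
H^2(\nu*\pi,\nu*\pi')\le C\,\E\abs{U-U'}^\beta .
\end{equation}

\begin{xmpl}
Laws with finite Fisher information have order~$2$. The uniform and the
exponential law have order~$1$. Gamma and Weibull laws with shape parameter
$\beta<2$ have order~$\beta$. In each case the law is understood to be
standardized. We refer to~\cite[Chapts.~V, VI]{IH} for general densities
with jumps, cusps or poles. Definition~\ref{de:order} does not require the
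singularities to be isolated, or to lie on the boundary of the support.
\end{xmpl}

\begin{lem}\label{lem:mixture}
Suppose that $\nu$ has a density. Let $U,U'$ be independent copies of a
real random variable, independent of~$x_0$, and let $w(U)$ be centered and
square integrable. Then
\[
\E\big(\E[w(U)\mid U+x_0]\big)^2\le4\,\E\big[w^2(U)H^2(U-U')\big].
\]
\end{lem}
\begin{proof}
Let $f_u$ be the density of~$\nu_u$, and $\bar f:=\E f_U$. The conditional
expectation is the function $\E[w(U)(f_U-\bar f)]/\bar f$. We have
$\E(f_U^{1/2}+\bar f^{1/2})^2\le4\bar f$, so the Cauchy--Schwarz inequality
gives, pointwise,
\[
\big(\E[w(U)(f_U-\bar f)]\big)^2\le
4\bar f\;\E\big[w^2(U)(f_U^{1/2}-\bar f^{1/2})^2\big].
\]
Divide by~$\bar f$ and integrate. By convexity,
$\int(f_u^{1/2}-\bar f^{1/2})^2\le\E H^2(u-U')$.
\end{proof}

The first consequence will yield the lower bounds.

\begin{lem}\label{lem:information}
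Let $\nu$ have order $\beta\in(0,2]$. Let $x\in\R^n$ have
law~$\nu^{\otimes n}$, and let $U$ be an independent centered Gaussian
vector with $\Cov U\le\lambda I$. Then, with $C_1=C_1(\nu)$,
\[
\E\norm{\E[U\mid x+U]}^2\le C_1\lambda\sum_{j=1}^n(\E U_j^2)^{\beta/2}.
\]
\end{lem}
\begin{proof}
Let $G$ be standard normal and independent of~$x_0$. The Fisher information
of $x_0+\sqrt sG$ equals
\[
J(s)=s^{-1}\,\E\big(\E[G\mid x_0+\sqrt sG]\big)^2,
\]
and Lemma~\ref{lem:mixture} shows $J(s)\le Cs^{\beta/2-1}$. De Bruijn's
identity and the lower semicontinuity of the mutual information~$\mathcal I$
give
\[
\mathcal I(\sqrt vG;x_0+\sqrt vG)\le
\liminf_{\eps\to0}\frac12\int_\eps^{v+\eps}J(s)\,ds\le Cv^{\beta/2}.
\]
Since the $x_j$ are independent, it follows that
\[
\mathcal I(U;x+U)\le\sum_j\mathcal I(U_j;x_j+U_j)
\le C\sum_j(\E U_j^2)^{\beta/2}.
\]
By the variational formula, a law with mean~$m$ has relative entropy at
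least
$\sup_z\{\scalar zm-\lambda\norm z^2/2\}=\norm m^2/(2\lambda)$
with respect to the law of~$U$. Applied to the conditional law of~$U$ this
gives $\E\norm{\E[U\mid x+U]}^2\le2\lambda\,\mathcal I(U;x+U)$.
\end{proof}

We shall twice use the following elementary bound. If a measurable set
$\Omega\subset[0,T]$ has measure $\abs\Omega\ge c_0T$, then
\begin{equation}\label{eq:cos}
\frac1{\abs\Omega}\int_\Omega(1-\cos\omega u)\,d\omega
\ge c_1\min\{1,T^2u^2\},\qquad u\in\R,
\end{equation}
with $c_1>0$ depending on~$c_0$ only. Indeed, the points $\omega\in[0,T]$
with $1-\cos\omega u<\eps^2\min\{1,T^2u^2\}$ form a set of measure at most
an absolute constant times~$\eps T$.

For $\beta<2$ a random translation of~$\nu$ can be detected as well as a
deterministic one of the same size.

\begin{lem}\label{lem:stability}
Let $\nu$ have order $\beta\in(0,2)$. For every probability measure~$\pi$
and every $\omega\ge1$ we have
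\[
\int\min\{1,\omega\abs u\}\,d\pi(u)\le C\omega^{\beta/2}H(\nu*\pi,\nu).
\]
\end{lem}
\begin{proof}
Put $\eps:=H(\nu*\pi,\nu)$. The triangle inequality gives
$H(\nu*\pi^{*j},\nu)\le j\eps$. Let $k\ge1$ and $0<\eta\le1$ be constants to
be chosen. For $0<\abs h\le1$ let $I_h$ be the closed interval between~$h$
and $(1+\eta)h$, and suppose that $q:=\pi(I_h)>0$.

Let $L,L'$ be independent Poisson variables with mean~$k$, and let $\sigma$
be the law of~$hL$. The law of $L+1$ has density $L/k$ with respect to that
of~$L$. Lemma~\ref{lem:mixture}, with $w=L/k-1$, bounds the
$\chi^2$-divergence of $(\nu*\sigma)_h$ from $\nu*\sigma$. Hence
\begin{align*}
H^2\big(\nu*\sigma,(\nu*\sigma)_h\big)
&\le C\abs h^\beta k^{-2}\,\E\big[(L-k)^2\abs{L-L'}^\beta\big]\\
&\le C\abs h^\beta k^{\beta/2-1}.
\end{align*}
Let $\rho$ be the law of a sum of~$L$ independent variables with law
$\pi(\cdot\mid I_h)$. This sum differs from $hL$ by at most $\eta\abs hL$,
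so that~\eqref{eq:coupling} yields
\[
H^2(\nu*\rho,\nu*\sigma)\le C(\eta k\abs h)^\beta .
\]
Finally, let $\bar\pi$ be the compound Poisson law with rate $k/q$ and jump
law~$\pi$. It has $\rho$ as a convolution factor, and by convexity
$H^2(\nu*\bar\pi,\nu)\le2(k\eps/q)^2$. Altogether,
\begin{align*}
c\abs h^{\beta/2}\le H(h)
&\le2H(\nu*\bar\pi,\nu)+H\big(\nu*\rho,(\nu*\rho)_h\big)\\
&\le\frac{3k\eps}q+C\abs h^{\beta/2}\lr{k^{\beta/4-1/2}+(\eta k)^{\beta/2}}.
\end{align*}
Since $\beta<2$, we can fix first~$k$ and then~$\eta$ such that the last
term is at most half of the left-hand side. This proves
$\pi(I_h)\le C\eps\abs h^{-\beta/2}$. Summing over $h=\pm(1+\eta)^{-i}$,
$i\ge1$, we obtain
\[
\int_{[-1,1]}\min\{1,\omega\abs u\}\,d\pi
\le C\eps\sum_h\min\{1,2\omega\abs h\}\abs h^{-\beta/2}
\le C\eps\,\omega^{\beta/2}.
\]
For the remaining part choose $T=T(\nu)>0$ with $\abs{\hat\nu}\ge1/2$ on
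$[0,T]$. There we have $\abs{1-\hat\pi}\le4\eps$, and~\eqref{eq:cos} gives
$\pi(\abs u>1)\le C\eps$.
\end{proof}

\subsection{The gain from one observation}

We observe a scalar~$\vartheta$ with additive error~$x_0$. The expected
posterior variance may be very close to the prior variance, for instance
when the latter comes from a rare large value. But in that case the
posterior variance fluctuates. A fractional power detects both effects,
uniformly over all prior laws.

\begin{lem}\label{lem:scalar}
Let $0<a<1$. Suppose that $\nu$ has order $\beta\in(0,2)$, or that $\nu$ has
an atom, in which case we put $\beta:=0$. Let $(\vartheta,\zeta)$ be a
square integrable pair, independent of~$x_0$, with $v:=\Var\vartheta>0$ and
$\Var\zeta\le v/4$. Then $y:=\vartheta+\zeta+x_0$ satisfies
\[
v^a-\E\big[\Var(\vartheta\mid y)^a\big]\ge c\,v^a\min\{v,1\}^{\beta/2}.
\]
\end{lem}
\begin{proof}
We may assume that $\vartheta$ and $\zeta$ are centered. Put
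\[
R:=\frac{\Var(\vartheta\mid y)}v,\quad
M:=\frac{\E[\vartheta\mid y]}{\sqrt v},\quad
\eps^2:=\E(\sqrt R-1)^2+\E M^2 .
\]
We have $1-\E R=\E M^2$, and $ar+1-a-r^a\ge c(\sqrt r-1)^2$ for all
$r\ge0$. Therefore $1-\E R^a\ge c\eps^2$, and it suffices to show
$\eps^2\ge c\min\{v,1\}^{\beta/2}$.

\emph{Step 1: two tilted laws.}
Let $\pi$ be the law of $u:=\vartheta+\zeta$. Let $\pi_\pm$ be the laws
of~$u$ after reweighting with the probability densities
$\frac12(1\pm\vartheta/\sqrt v)^2$. The density of $\nu*\pi_\pm$ with
respect to $\nu*\pi$ is $\frac12((1\pm M)^2+R)$. Comparing the lengths of
the vectors $(1\pm M,\sqrt R)$ and $(1,1)$ we find
\begin{equation}\label{eq:tilt}
H(\nu*\pi_\pm,\nu*\pi)\le\eps .
\end{equation}
For $\omega>0$ let
$Q(\omega):=\int\min\{1,\omega^2u^2\}\,d(\pi_++\pi_-)$. Then
\[
\E[\vartheta u]\ge\frac v2,\qquad \E u^2\le\frac{9v}4,\qquad
\E\big[\vartheta^2\min\{1,\omega^2u^2\}\big]\le vQ(\omega).
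\]
Since $\abs{r-\sin r}\le2\abs r\min\{1,\abs r\}$, the Cauchy--Schwarz
inequality gives
\[
\operatorname{Im}\big(\hat\pi_+(\omega)-\hat\pi_-(\omega)\big)
=\frac2{\sqrt v}\,\E[\vartheta\sin\omega u]
\ge\omega\sqrt v\big(1-6\sqrt{Q(\omega)}\big).
\]
Consequently,
\begin{equation}\label{eq:separation}
Q(\omega)\le\frac1{144}\quad\Longrightarrow\quad
\abs{\hat\pi_+(\omega)-\hat\pi_-(\omega)}\ge\frac{\omega\sqrt v}2 .
\end{equation}

\emph{Step 2: order $\beta>0$ and small~$v$.}
Let $\eta>0$ and an integer $k\ge1$ be constants to be chosen. Let
$v\le v_0:=\eta^2/k$ and $\omega:=\eta/\sqrt{kv}\ge1$. Suppose that
$k\eps\le(kv)^{\beta/4}$. We exchange the convolution factors one at a
time, and we use~\eqref{eq:tilt} and~\eqref{eq:coupling}. For $1\le j\le k$
this gives
\[
H(\nu*\pi_\pm^{*j},\nu)\le j\eps+H(\nu*\pi^{*j},\nu)\le C(kv)^{\beta/4}.
\]
By Lemma~\ref{lem:stability},
\[
\int\min\{1,\omega\abs u\}\,d\pi_\pm^{*j}\le C\eta^{\beta/2},
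\qquad1\le j\le k,
\]
where $C$ does not depend on~$k$ or~$\eta$. We fix~$\eta$ such that the
right-hand side is at most $1/288$. Then $Q(\omega)\le1/144$, and the
numbers $z=\hat\pi_\pm(\omega)$ satisfy $\abs{1-z^j}\le1/2$ for all
$j\le k$. From $1-z^k=(1-z)\sum_{j<k}z^j$ we get $\abs{1-z}\le1/k$.
Now~\eqref{eq:separation} gives $\eta/(2\sqrt k)\le2/k$, which is false once
we fix $k>16/\eta^2$. Hence $\eps>(kv)^{\beta/4}/k$ for $v\le v_0$.

\emph{Step 3: the remaining cases.}
Now either $v>v_0$, or $\nu$ has an atom. There is $c_0=c_0(\nu)>0$ such
that, for every $0<T\le v^{-1/2}$, the closed set
\[
\Omega:=\set{\omega\in[0,T]:\ \abs{\hat\nu(\omega)}\ge c_0}
\]
has measure at least $c_0T$. For $v>v_0$ this follows from the continuity
of~$\hat\nu$. For an atom of mass~$q$ it follows from the positivity of the
Fej\'er kernel, which gives
\[
\frac2T\int_0^T\abs{\hat\nu}^2\,d\omega\ge
\frac1T\int_{-T}^T\lr{1-\frac{\abs\omega}T}\abs{\hat\nu}^2\,d\omega\ge q^2 .
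\]
Take $T:=\gamma/\sqrt v$ with a constant $0<\gamma\le1$, and suppose that
$\eps\le c_0\gamma^2/4$. By~\eqref{eq:tilt}, on~$\Omega$ we have
\[
\abs{1-\hat\pi_\pm}\le\abs{1-\hat\pi}+\frac{2\eps}{c_0}
\le\frac98\gamma^2+\frac12\gamma^2\le2\gamma^2 .
\]
Thus $Q(T)\le4\gamma^2/c_1$ by~\eqref{eq:cos}, and this is at most $1/144$
for small~$\gamma$. We apply~\eqref{eq:separation} at a point
$\omega\in\Omega$ with $\omega\ge c_0T$, and obtain
$c_0\gamma/2\le4\gamma^2$. This is false for small $\gamma=\gamma(\nu)$.
Hence $\eps\ge c$, and the proof is complete.
\end{proof}

\subsection{Two lemmas on matrices}

The next lemma transfers the gain for one coordinate to the whole
covariance matrix.

\begin{lem}\label{lem:matrix}
Let $0<a<1$, and let $z$ be a unit vector. If $\Sigma'$ is a random positive
semidefinite matrix with $\E\Sigma'\le\Sigma$, then
\[
\tr\Sigma^a-\E\tr(\Sigma')^a\ge
\scalar{\Sigma z}z^a-\E\scalar{\Sigma'z}z^a\ge0 .
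\]
\end{lem}
\begin{proof}
For positive definite~$M$ the number $\det M/\scalar{Mz}z$ is the
determinant of the Schur complement, that is, of the quadratic form
\[
w\mapsto\min_{r\in\R}\scalar{M(w+rz)}{w+rz},\qquad w\perp z .
\]
This form is concave and increasing in~$M$. Hence so is the function
$\log\det M-\log\scalar{Mz}z$. We apply this to $M=I+\Sigma/s$, and we
integrate by means of
\[
r^a=c_a\int_0^\infty\log(1+r/s)\,s^{a-1}\,ds,\qquad r\ge0 .
\]
It follows that $\Sigma\mapsto\tr\Sigma^a-\scalar{\Sigma z}z^a$ is concave
and increasing on the positive semidefinite matrices. Both assertions now
follow from Jensen's inequality.
\end{proof}

We quote the following consequence of Lieb's concavity theorem.

\begin{fact}[{see \cite[Lemma~3.4]{Tropp}}]
Independent bounded random symmetric matrices $Z_1,\dots,Z_n$ satisfy
\[
\E\tr\exp\Big(\sum_iZ_i\Big)\le\tr\exp\Big(\sum_i\log\E e^{Z_i}\Big).
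\]
\end{fact}

For $S\subset\{1,\dots,n\}$ we write $z_S$ for the restriction of a vector
to~$S$, and $V_S$ for the restriction of a subspace $V\subset\R^n$. We
abbreviate $S\setminus\{j\}$ and $S\cup\{j\}$ by $S-j$ and $S+j$, and we let
\[
\ell_j(V,S):=\sup\set{z_j^2:\ z\in V,\ \norm{z_{S-j}}\le1}\in[0,\infty].
\]
If $j\in S$, then $\ell_j/(1+\ell_j)$ is the $j$th diagonal entry of the
orthogonal projection onto~$V_S$, with the value~$1$ for $\ell_j=\infty$.

\begin{lem}\label{lem:leverage}
Suppose that the orthogonal projection~$P$ onto~$V$ satisfies $P_{jj}\le t$
for all~$j$, where $0<t\le1$. Let $S$ contain each index independently with
probability~$1/2$. Then
\[
\sum_{j=1}^n\Prob\big(\ell_j(V,S)>81t\big)\le16\,n\,e^{-1/(16t)}.
\]
\end{lem}
\begin{proof}
We may assume that $S\supset S'\cup S''$, where $S'$ and $S''$ are
independent and contain each index independently with probability~$1/4$.
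Let $p_i$ be the $i$th column of~$P$. On~$V$ we have
$\sum_ip_ip_i^\top=I$, and we put $M:=\sum_{i\in S'}p_ip_i^\top$. Since
$\norm{p_i}^2\le t$, the matrices
$Z_i:=-\mathbf 1_{i\in S'}\,p_ip_i^\top/t$ satisfy
$\log\E e^{Z_i}\le-p_ip_i^\top/(8t)$. As $\dim V\le nt$, the Fact gives
\[
\E\tr e^{-M/t}\le nt\,e^{-1/(8t)}.
\]
So the span $B\subset V$ of the eigenvectors of~$M$ with eigenvalues at
most $1/16$ has $\E\dim B\le nt\,e^{-1/(16t)}$.

Put $\lambda_j:=\ell_j(B,S'')$. Then
$\sum_{j\in S''}\lambda_j/(1+\lambda_j)\le\dim B$, and $\lambda_j$ is
independent of the event $j\in S''$. Therefore
\[
\sum_j\Prob(\lambda_j>t)\le4\,\frac{1+t}t\,\E\dim B\le8n\,e^{-1/(16t)}.
\]
Suppose that $j\notin S$ and $\lambda_j\le t$. Let $z\in V$ with
$\norm{z_S}\le1$, and write $z=z'+z''$ with $z'\perp B$ and $z''\in B$. Then
$\norm{z'}^2\le16\scalar{Mz}z\le16$. This gives $\abs{z'_j}\le4\sqrt t$ and
$\norm{z''_{S''}}\le5$, whence $\abs{z''_j}\le5\sqrt t$. Thus
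$\ell_j(V,S)\le81t$. Finally, $\ell_j(V,S)$ is independent of the event
$j\notin S$, so that $\Prob(\ell_j(V,S)>81t)\le2\Prob(\lambda_j>t)$.
\end{proof}

The leave-one-out count in this proof follows an idea from~\cite{CLMMPS}.

\section{Error analysis}
\label{sec:error}

Spectral cut-off discards the component $K_\chi x$ of the signal. We shall
show that it can largely be recovered from the remaining one. The only
property of the projection~$K_\chi$ which enters the bound is that its
diagonal entries equal~$t(\alpha)$. This is the reason why the location of
the zeros plays no role.

\subsection{Recovering a missing component}

\begin{prop}\label{prop:missing}
Let $P$ be an orthogonal projection in~$\R^n$ with $P_{jj}\le t$ for
all~$j$, where $0<t\le1$. Let $x$ have law~$\nu^{\otimes n}$, and let $U$ be
an independent random vector with $u:=\E\norm U^2/n<\infty$. Put
\[
r:=\frac1n\,\E\norm{x-\E[x\mid(I-P)(x+U)]}^2 .
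\]
\begin{enumerate}
\item[(i)] If $\nu$ has order $\beta\in(0,2)$, then $r\le C(t^{2/\beta}+u)$.
\item[(ii)] If $\nu$ has an atom and $0<a<1$, then $r\le C(e^{-c/t}+u^a)$.
\end{enumerate}
\end{prop}
\begin{proof}
In case~(i) we put $a:=1-\beta/2$, and in case~(ii) we put $\beta:=0$. In
both cases
\begin{equation}\label{eq:exponents}
v^a\min\{v,1\}^{\beta/2}\ge\min\{v,1\},\qquad v\ge0 .
\end{equation}
Let $V$ be the range of~$P$. Let $\theta$ be a square integrable random
element of~$V$, independent of $(x,U)$, and let $y:=\theta+U+x$. We first
bound the error of estimating~$\theta$ from~$y$, uniformly in the law
of~$\theta$.

\emph{Step 1: revealing the data in random order.}
Let $\tau_1,\dots,\tau_n$ be uniform on $[0,1]$, independent of each other
and of everything else. Conditional variances below are taken for
fixed~$\tau$, whereas $\E$ also averages over~$\tau$. Put
$S_p:=\{j:\tau_j\le p\}$ and $S:=S_{1/2}$. For $1/2\le p\le1$ we define
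\[
m(p):=\sum_j\E\Var(\theta_j\mid y_{S_p+j}),\qquad
\Phi(p):=\E\tr\Sigma_p^a ,
\]
where $\Sigma_p:=\Cov(\theta_S\mid y_{S_p})$. The function~$m$ is bounded
and non-increasing, and $m(1)=\E\norm{\theta-\E[\theta\mid y]}^2$. The
matrix $\Sigma_p$ has rank at most $\dim V\le nt$, and
$\E\tr\Sigma_p=m(p)/2$. By H\"older's inequality,
\begin{equation}\label{eq:phi-m}
\Phi(p)\le(nt)^{1-a}m(p)^a .
\end{equation}

Given~$S$, each other index belongs to~$S_p$ independently with probability
$2p-1$. Thus $\Phi$ is a polynomial in~$p$. We differentiate, and the
factor~$2$ cancels against $\Prob(j\notin S)=1/2$. This yields
$-\Phi'(p)=\sum_j\E\Delta_j$, where
\[
\Delta_j:=\tr\Cov(\theta_{S-j}\mid y_{S_p-j})^a
-\tr\Cov(\theta_{S-j}\mid y_{S_p+j})^a .
\]

\emph{Step 2: the decrease of~$\Phi$.}
Let $\ell_j:=\ell_j(V,S)$, and let
\[
v_j:=\Var(\theta_j\mid y_{S_p-j}),\qquad w_j:=\Var(U_j\mid y_{S_p-j}).
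\]
Note that $\sum_j\E w_j\le nu$. Let $G_j$ be the event that
$\ell_j\le81t$ and $w_j\le v_j/4$.

We condition on~$\tau$ and $y_{S_p-j}$. Then $x_j$ still has law~$\nu$, and
it is independent of $(\theta,U)$. By the law of total covariance,
Lemma~\ref{lem:matrix} applies to the two matrices in~$\Delta_j$. In
particular, the conditional mean of~$\Delta_j$ is non-negative.

On~$G_j$, if $v_j>0$, we have $0<\ell_j<\infty$. By the definition
of~$\ell_j$ there is a unit vector~$z$, depending on $S-j$ only, with
$\theta_j=\sqrt{\ell_j}\,\scalar z{\theta_{S-j}}$. We use
Lemma~\ref{lem:matrix} with this vector, and then Lemma~\ref{lem:scalar}
with $(\vartheta,\zeta)=(\theta_j,U_j)$. They show that the conditional
mean of~$\Delta_j$ is at least
$c\,\ell_j^{-a}v_j^a\min\{v_j,1\}^{\beta/2}$. Hence
\begin{equation}\label{eq:dissipation}
-\Phi'(p)\ge c\,t^{-a}\,\Gamma(p),\qquad
\Gamma(p):=\sum_j\E\big[\mathbf 1_{G_j}v_j^a\min\{v_j,1\}^{\beta/2}\big].
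\end{equation}

Next, $\theta_j$ can be estimated by $y_j-\E[U_j\mid y_{S_p-j}]$. Therefore
\begin{equation}\label{eq:intrinsic}
\E\big[\Var(\theta_j\mid y_{S_p+j})\bigm|\tau,y_{S_p-j}\big]
\le\min\{v_j,1+w_j\}.
\end{equation}
The right-hand side is at most
$\mathbf 1_{G_j}\min\{v_j,1\}+\mathbf 1_{\ell_j>81t}+5w_j$. From
\eqref{eq:exponents} and Lemma~\ref{lem:leverage} we get
\[
m(p)\le\Gamma(p)+B,\qquad B:=n\big(5u+16e^{-1/(16t)}\big).
\]
We insert this into~\eqref{eq:dissipation} and integrate. Since $m$ is
non-increasing and $\Phi\ge0$, we arrive at
\begin{equation}\label{eq:key}
m(q)\le B+\frac{Ct^a}{q-p}\,\Phi(p),\qquad\frac12\le p<q\le1 .
\end{equation}

\emph{Step 3: case (i).}
Here $1/(1-a)=2/\beta$. By~\eqref{eq:phi-m}, \eqref{eq:key} and Young's
inequality,
\[
m(q)\le B+\frac{Ct\,n^{1-a}}{q-p}\,m(p)^a
\le B+\frac{m(p)}2+Cn\lr{\frac t{q-p}}^{2/\beta}.
\]
Take $p_i:=(1+\gamma^i)/2$, $i\ge0$, where $\gamma:=(2/3)^{\beta/2}$. Then
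\[
m(p_i)\le B+\tfrac12m(p_{i+1})+Cn\,t^{2/\beta}(3/2)^i .
\]
We iterate, starting from $p_0=1$. As $m$ is bounded, we obtain
\[
m(1)\le2B+Cn\,t^{2/\beta}\le Cn\,(t^{2/\beta}+u).
\]

\emph{Step 4: case (ii).}
Since $r\le1$, we may assume that $u\le1$. The range of~$\Sigma_p$ lies
in~$V_S$. H\"older's inequality, applied in an eigenbasis, gives
\[
(\Sigma_p^a)_{jj}\le\min\{\ell_j,1\}^{1-a}\big((\Sigma_p)_{jj}\big)^a,
\qquad j\in S .
\]
Together with~\eqref{eq:intrinsic} and Jensen's inequality this shows
\[
\Phi(p)\le\sum_j\E\big[\min\{\ell_j,1\}^{1-a}\min\{v_j,1+w_j\}^a\big].
\]
Put $B':=n(5u^a+16e^{-1/(16t)})$, and note that $\sum_j\E w_j^a\le nu^a$.
First, we see that $\Phi(1/2)\le n+B'$. Second, splitting according
to~$G_j$ as before, we get $\Phi(p)\le(81t)^{1-a}\Gamma(p)+B'$.
Now~\eqref{eq:dissipation} yields $\Phi'\le-(c/t)(\Phi-B')$, and hence
$\Phi(3/4)\le B'+ne^{-c/t}$. By~\eqref{eq:key},
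\[
m(1)\le Cn\,(e^{-c/t}+u^a).
\]

\emph{Step 5: removing~$\theta$.}
The estimator $g(y):=y-\E[\theta\mid y]$ satisfies
\[
\E\norm{x-g(y)}^2\le2m(1)+2nu\le n\bar r ,
\]
where $\bar r$ is a bound of the form asserted in (i) or~(ii). It does not
depend on the law of~$\theta$. Let $\theta$ be centered Gaussian with
covariance $\sigma^2P$. As $\sigma\to\infty$, the total variation distance
between the laws of
\[
(x,y)\qquad\text{and}\qquad\big(x,\ \theta+(I-P)(x+U)\big)
\]
tends to zero. Indeed, given $(x,U)$, we compare two translates of the law
of~$\theta$ which differ by the fixed vector $P(x+U)\in V$.

Let $\Pi$ be the metric projection onto a centered ball. Then
$\E\norm{\Pi x-\Pi g(y)}^2\le n\bar r$, and the integrand is bounded
uniformly in~$\sigma$. So the same bound holds, up to~$o(1)$, under the
second law. There $\theta$ is only an independent randomization. We
conclude that
\[
\E\norm{\Pi x-\E[\Pi x\mid(I-P)(x+U)]}^2\le n\bar r .
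\]
Letting the radius of the ball tend to infinity proves $r\le\bar r$.
\end{proof}

\begin{rem}
Revealing a random subset of the coordinates is a known device in
information theory, see e.g.~\cite{Montanari}. Traces of powers of an
evolving covariance matrix are used in stochastic
localization~\cite{Eldan}, with large exponents. Here the exponent is less
than one, and it is matched to the singularity of~$\nu$
through~\eqref{eq:exponents}.
\end{rem}

\subsection{Error for signals of order~$\beta$}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $\nu$ have order $\beta\in(0,2]$. There are constants $c,C>0$, depending
on~$\nu$ only, such that for every dimension~$d$, every multiplier~$b$ and
every $\delta>0$ we have
\[
c\,\Psi\le e^2(b,\delta)\le C\,\Psi,\qquad
\Psi:=\inf_{\alpha>0}\set{t(\alpha)^{2/\beta}+\delta^2D^2(\alpha)}.
\]
In particular, if two multipliers have the same rearrangement, then their
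optimal errors agree up to a factor which depends on~$\nu$ only.
\end{thm}
\begin{proof}
\emph{Upper bound.}
Fix $\alpha>0$. If $\beta=2$ or $t(\alpha)=0$, then
Example~\ref{xmpl:cutoff} gives the bound. Otherwise let
$\Lambda\subset\Z^d$ be a cube with $n$ sites, and let $T$ be the
compression of~$K_\chi$ to~$\R^\Lambda$. Then $0\le T\le I$ and
$T_{jj}=t(\alpha)$. The restriction of~\eqref{eq:cutoff} to~$\Lambda$ reads
\[
(x^\delta_\alpha)_\Lambda=(I-T)x_\Lambda+R .
\]
The vector~$R$ collects the noise and the contribution of the entries
outside~$\Lambda$. It is independent of~$x_\Lambda$. Since the Fourier
coefficients of~$\chi$ are square summable,
\[
\E\norm R^2=n\delta^2D^2(\alpha)
+\sum_{j\in\Lambda}\sum_{i\notin\Lambda}\chi_{j-i}^2
=n\delta^2D^2(\alpha)+o(n),\qquad n\to\infty .
\]
Let $P$ be the spectral projection of~$T$ for the interval $(1/2,1]$. Then
$P\le2T$, and so $P_{jj}\le\min\{2t(\alpha),1\}$. Let $L$ be the operator
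which inverts $I-T$ on the kernel of~$P$, and which vanishes on the range
of~$P$. Its norm is at most~$2$. With $U:=LR$ we have
\[
L(x^\delta_\alpha)_\Lambda=(I-P)(x_\Lambda+U),\qquad
\E\norm U^2\le4\,\E\norm R^2 .
\]
The left-hand side of this identity is a function of the data. By
stationarity, $e^2(b,\delta)$ is thus at most the number~$r$ from
Proposition~\ref{prop:missing}. Letting $n\to\infty$ we get
$e^2(b,\delta)\le C(t(\alpha)^{2/\beta}+\delta^2D^2(\alpha))$.

\emph{Lower bound.}
For $\lambda>0$ let $U$ now be a centered stationary Gaussian sequence,
independent of~$x$, with spectral density $\min\{\lambda,\delta^2/b^2\}$.
Its variance is
\[
v=\lambda\,t(\alpha)+\delta^2D^2(\alpha),\qquad\alpha:=\delta/\sqrt\lambda .
\]
The spectral density of $AU$ is at most~$\delta^2$. Hence the data can be
simulated from $x+U$, by applying~$A$ and adding independent Gaussian
noise. Given $x+U$, estimating $x_0$ is the same as estimating~$U_0$.
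Therefore
\[
e^2(b,\delta)\ge v-\E\big(\E[U_0\mid x+U]\big)^2 .
\]
We apply Lemma~\ref{lem:information} on a cube with $n$ sites. For a fixed
finite window $W\subset\Z^d$, all but $o(n)$ sites contribute at least
$\E(\E[U_0\mid(x+U)_W])^2$ to its left-hand side. We let $n\to\infty$ and
then $W\uparrow\Z^d$. By martingale convergence,
\[
e^2(b,\delta)\ge v-C_1\lambda v^{\beta/2}.
\]
We may assume $\Psi>0$, and we choose $\lambda:=\eta\Psi^{1-\beta/2}$ with
$0<\eta\le1$. At least one of the numbers $t(\alpha)^{2/\beta}$ and
$\delta^2D^2(\alpha)$ is at least $\Psi/2$. In either case
$v\ge\eta\Psi/2$, and this implies
$\lambda\le2\eta^{\beta/2}v^{1-\beta/2}$. If we fix~$\eta$ with
$4C_1\eta^{\beta/2}\le1$, then $e^2(b,\delta)\ge v/2\ge\eta\Psi/4$.
\end{proof}

\begin{rem}
The upper bound does not use that the noise is Gaussian. It holds whenever
the $\xi_j$ are centered and uncorrelated with variance one, and $\xi$ is
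independent of the signal.
\end{rem}

\subsection{Error for regular signals}

Suppose that $\nu$ has an absolutely continuous density~$f$, and that the
score $\psi:=f'/f$ has finite second moment $J:=\E\psi^2(x_0)$. Then
$\E\psi(x_0)=0$ and $\E[x_0\psi(x_0)]=-1$. We have $J\ge1$, with equality
only for the normal law. In this case even the leading constant is
determined by the rearrangement.

\begin{thm}\label{thm:regular}
Let $J<\infty$, and put
\[
v(b,\delta):=\int_{\T^d}\frac{\delta^2}{b^2+J\delta^2}\,d\mu .
\]
Then $e^2(b,\delta)\ge v(b,\delta)$. Moreover,
$e^2(b,\delta)/v(b,\delta)\to1$ as $v(b,\delta)\to0$, uniformly in $b$
and~$\delta$. This applies as $\delta\to0$ to every multiplier with $b>0$
almost everywhere.
\end{thm}
\begin{proof}
We write $v:=v(b,\delta)$.

\emph{Lower bound.}
Let $\phi$ be a real even trigonometric polynomial, and let $z=(\phi_j)$ be
its sequence of coefficients. The map
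$(x,\xi)\mapsto(x+hz,\ \xi-hAz/\delta)$ leaves the data unchanged. The image
laws are differentiable in quadratic mean at $h=0$, with score
\[
Z:=-\sum_jz_j\psi(x_j)-\frac1\delta\sum_j(Az)_j\xi_j .
\]
Hence $\E[Z\mid\yd]=0$. Also $\E[x_0Z]=z_0=\int\phi\,d\mu$. By the
Cauchy--Schwarz inequality,
\[
\Big(\int\phi\,d\mu\Big)^2\le e^2(b,\delta)\,\E Z^2
=e^2(b,\delta)\int\phi^2\,(J+b^2/\delta^2)\,d\mu .
\]
We let $\phi\to(J+b^2/\delta^2)^{-1}$ in $L^2(\T^d)$ and obtain
$e^2(b,\delta)\ge v$.

\emph{Upper bound.}
Fix $\eps>0$. The function $g_0(r):=r+\psi(r)/J$ is orthogonal to~$1$ and
to~$\psi$ in $L^2(\nu)$, and $\E(g_0(x_0)-x_0)^2=1/J$. We approximate~$g_0$
in $L^2(\nu)$ by smooth functions~$g$ with compact support, for which
$\E g'(x_0)=-\E[g(x_0)\psi(x_0)]$. After subtracting a small affine function
we obtain~$g$ with bounded first and second derivatives, and with
\[
\E g(x_0)=\E g'(x_0)=0,\qquad\E(g(x_0)-x_0)^2\le(1+\eps)/J .
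\]
The $O$- and $o$-terms below depend only on~$\nu$ and~$g$.

Let $k:=J\delta^2/(b^2+J\delta^2)$. Then $0\le k\le1$ and
$\int k^2d\mu\le\int k\,d\mu=Jv$. The Tikhonov filter $b/(b^2+J\delta^2)$
turns the data into
\[
\tilde x=x+\Delta,\qquad\Delta:=N-K_kx ,
\]
where $N$ is Gaussian and independent of~$x$, with
$\E N_0^2=J^{-1}\int k(1-k)\,d\mu$. Let $\tilde k$ be a Fej\'er mean of~$k$
with $\int(\tilde k-k)^2d\mu\le v^2$. It satisfies $0\le\tilde k\le1$ and
$\int\tilde k^2d\mu\le Jv$. By Herglotz' theorem, $K_{\tilde k}$ does not
increase the second moment of any stationary sequence. We use the estimator
$\hat x:=\tilde x+K_{\tilde k}g(\tilde x)$, where functions and products
act entrywise. With $\rho:=g(x+\Delta)-g(x)-g'(x)\Delta$ we have
\[
\hat x-x=\big[N+K_k(g(x)-x)\big]+K_{\tilde k-k}g(x)
+K_{\tilde k}(g'(x)\Delta)+K_{\tilde k}\rho .
\]
We bound the second moments of these four terms at the site~$0$.

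For the first term we get at most
\[
\frac1J\int k(1-k)\,d\mu+\frac{1+\eps}J\int k^2d\mu\le(1+\eps)v ,
\]
and for the second one $O(v^2)$. The third term equals
\[
\sum_j\tilde k_jg'(x_j)N_j-k_0\sum_j\tilde k_jg'(x_j)x_j
-\sum_{i\ne j}\tilde k_jk_{j-i}\,g'(x_j)x_i .
\]
Since $\E g'(x_0)=0$, the summands of the first sum are orthogonal. Those
of the last sum are orthogonal unless they belong to the same unordered
pair. In the middle part we have $k_0=Jv$, and the sum has second moment at
most $\E(g'(x_0)x_0)^2$. So the third term contributes $O(v^2)$.

For the fourth term it suffices to show $\E\rho_0^2=o(v)$. Given $\eta>0$,
we split each~$x_j$ into a bounded centered function of~$x_j$ and a
remainder of variance at most~$\eta$. Accordingly
$\Delta_0=\Delta'+\Delta''$, where $\E(\Delta')^4\le C_\eta v^2$ and
$\E(\Delta'')^2\le\eta Jv$. Now $\abs{\rho_0}$ is bounded by a multiple of
\[
\min\{\abs{\Delta_0},\Delta_0^2\}\le(\Delta')^2+2\abs{\Delta''}.
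\]
As $\eta$ is arbitrary, this gives $\E\rho_0^2=o(v)$. Altogether
$e^2(b,\delta)\le(1+\eps+o(1))v$, which completes the proof.
\end{proof}

\begin{rem}
The lower bound is the van Trees inequality in the form used in
filtering~\cite{BZ}. The estimator is a one-step correction in the sense of
Le Cam. Score functions have been used in this way in state space
models~\cite{LZ,Masreliez}. The point of Theorem~\ref{thm:regular} is that
the two bounds meet for every multiplier.
\end{rem}

\subsection{Error for signals with an atom}

At the other end of the scale are the laws with an atom. Sparse signals are
an example, but the mass of the atom may be arbitrarily small.

\begin{thm}\label{thm:atom}
Suppose that $\nu$ has an atom, and let $0<a<1$. For every multiplier~$b$
and every $\delta>0$ we have
\[
e^2(b,\delta)\le C\inf_{\alpha>0}\set{e^{-c/t(\alpha)}+(\delta D(\alpha))^{2a}},
\]
where $e^{-c/0}:=0$. In particular, if $\int\log b\,d\mu>-\infty$, then
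\[
e(b,\delta)=O(\delta^{1-\eps})\quad\text{as }\delta\to0,\qquad
\text{for every }\eps>0 .
\]
\end{thm}
\begin{proof}
If $t(\alpha)=0$, then $e^2(b,\delta)\le\min\{1,\delta^2D^2(\alpha)\}$, which
suffices. Otherwise we follow the proof of the upper bound in
Theorem~\ref{thm:main}, using Proposition~\ref{prop:missing}(ii).

If $\log b$ is integrable, then
\[
t(\alpha)\log\frac1\alpha\le\int_{\{b\le\alpha\}}\log\frac1b\,d\mu\to0,
\qquad\alpha\to0 .
\]
Take $\alpha:=\delta^\eta$ with $\eta>0$. Then $e^{-c/t(\alpha)}$ decays
faster than any power of~$\delta$, while
$\delta D(\alpha)\le\delta^{1-\eta}$. It remains to choose $\eta$ close
to~$0$ and $a$ close to~$1$.
\end{proof}

\begin{rem}
The exponent~$1$ cannot be exceeded if $\nu$ is a mixture of a discrete part
and a nonzero absolutely continuous part. Even when all other entries are
known, $x_0$ is observed in Gaussian noise of variance
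$\delta^2/\int b^2d\mu$, and the squared error in this scalar problem is of
order~$\delta^2$, see~\cite{WV}. By Szeg\H o's theorem, the condition on
$\log b$ holds for every nonzero causal kernel on~$\Z$ with bounded
multiplier.
\end{rem}

\section{Deconvolution and regression}
\label{sec:examples}

\subsection{Deconvolution}

We evaluate the bounds for two standard types of zeros.

\begin{xmpl}[zeros of finite order]
Let $b^\ast(t)\asymp t^\kappa$ with $\kappa>1/2$. For small~$\alpha$ we have
$t(\alpha)\asymp\alpha^{1/\kappa}$ and
$D^2(\alpha)\asymp\alpha^{1/\kappa-2}$. Theorem~\ref{thm:main} gives
\[
e^2(b,\delta)\asymp\delta^{\,4/(2+\beta(2\kappa-1))},\qquad\delta\to0 .
\]
The exponent increases from the value $1/\kappa$ of the Wiener filter, at
$\beta=2$, to the well-posed value~$2$ as $\beta\to0$.

For instance, on $\T^2=(\R/2\pi\Z)^2$ the multipliers
\[
2-\cos s_1-\cos s_2,\qquad\abs{\sin s_1},\qquad\abs{1-\cos s_1-\cos s_2}
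\]
vanish at a point, on two lines, and on a closed curve, respectively. All
of them have $\kappa=1$. For uniformly distributed entries the optimal
squared error is of order $\delta^{4/3}$ in all three cases, whereas linear
filters achieve only the order~$\delta$.

If $J<\infty$ and $b^\ast(t)/t^\kappa$ has a positive limit at zero, then
Theorem~\ref{thm:regular} shows that the ratio of the optimal squared error
to that of the Wiener filter tends to $J^{1/(2\kappa)-1}$.
\end{xmpl}

\begin{xmpl}[zeros of infinite order]
Let $b^\ast(t)=\exp(-t^{-\kappa})$ with $\kappa>0$. For laws of
order~$\beta$ we find
\[
e^2(b,\delta)\asymp\big(\log(1/\delta)\big)^{-2/(\beta\kappa)},
\qquad\delta\to0 .
\]
If instead $\nu$ has an atom and $\kappa<1$, then
$e^2(b,\delta)=O(\delta^{2-\eps})$ for all $\eps>0$, although the rate of
the Wiener filter is still logarithmic.
\end{xmpl}

\begin{xmpl}[correlated signals]
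Let the signal be obtained from~$x$ by a real filter with transfer
function~$\phi$, where $0<\phi_{\min}\le\abs\phi\le\phi_{\max}<\infty$. This
covers invertible ARMA time series with innovation law~$\nu$. The sequence
$x-\E[x\mid\yd]$ has a spectral density bounded by one, because conditioning
does not increase the variance of a linear form. Hence the optimal error
for the signal is comparable to $e(b\abs\phi,\delta)$. Data for a smaller
multiplier can be simulated from data for a larger one, so that
\[
e(b,\delta/\phi_{\max})\le e(b\abs\phi,\delta)\le e(b,\delta/\phi_{\min}).
\]
Thus Theorem~\ref{thm:main} remains true, with constants that also depend
on $\phi_{\min}$ and $\phi_{\max}$.
\end{xmpl}

\subsection{Regression with non-regular errors}

Proposition~\ref{prop:missing} is not tied to convolutions. Consider the
linear model
\[
y=\theta+x,\qquad\theta\in V\subset\R^n,\quad\dim V=k\ge1,
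\]
in which the $x_j$ now play the role of errors. The diagonal entries of the
orthogonal projection~$P$ onto~$V$ are the leverages of the design. Their
average is $k/n$, and this is also the risk per coordinate of least
squares.

\begin{cor}\label{cor:regression}
Let $\nu$ have order $\beta\in(0,2]$, and let $t:=\max_jP_{jj}$. Then
\[
c\lr{\frac kn}^{2/\beta}\le
\inf_{\hat\theta}\ \sup_{\theta\in V}\ \frac1n\,\E\norm{\hat\theta-\theta}^2
\le C\,t^{2/\beta}.
\]
For balanced designs, where $t\asymp k/n$, the minimax risk is therefore of
order $(k/n)^{2/\beta}$, uniformly in $1\le k\le n$.
\end{cor}
\begin{proof}
For $\beta=2$ the upper bound is attained by least squares. For $\beta<2$
note that $(I-P)y=(I-P)x$. So the Pitman estimator $y-\E[x\mid(I-P)x]$ is a
function of~$y$. Its risk is the number~$r$ of
Proposition~\ref{prop:missing}, with $U=0$.

For the lower bound let $\theta$ be centered Gaussian with
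covariance~$\lambda P$, and put $v:=\lambda k/n$. By
Lemma~\ref{lem:information} and Jensen's inequality, the Bayes risk per
coordinate is at least
\[
v-C_1\lambda v^{\beta/2}=v\lr{1-C_1\frac nk\,v^{\beta/2}}.
\]
Choose $\lambda$ such that $v^{\beta/2}=k/(2C_1n)$.
\end{proof}

Earlier results on this problem treat a fixed number of
parameters~\cite{Smith}, the Hellinger loss~\cite{BBS}, or uniform errors
under conditions on a random design~\cite{YN}. Corollary~\ref{cor:regression}
holds for quadratic loss, it has no logarithmic factor, and it asks nothing
of the design beyond its leverages.

\begin{rem}
We mention what is not settled here. For $\beta<2$ our bounds concern the
posterior mean, and we give no fast algorithm that attains them. We also do
not know whether the leading constant then depends on the location of the
zeros. In Theorem~\ref{thm:atom} we do not know whether the loss of~$\eps$,
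or the condition on $\log b$, can be removed. Finally, spectral measures of
infinite mass, which are also considered in~\cite{MNH}, lie outside the
present setting.
\end{rem}

\end{document}
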